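\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}\def\sT{{\sf T}}\def\normal{{\sf N}}
\def\<{\langle}\def\>{\rangle}\def\cT{\mathcal T}\def\cE{\mathcal E}\def\eps{\varepsilon}
\def\KL{{\rm KL}}\def\ov{{\rm ov}}\def\Opt{{\sf Opt}}\def\tr{{\rm tr}\,}\def\diag{{\rm diag}}
\def\bx{{\boldsymbol x}}\def\by{{\boldsymbol y}}\def\ba{{\boldsymbol a}}\def\bb{{\boldsymbol b}}
\def\bg{{\boldsymbol g}}\def\bh{{\boldsymbol h}}\def\bu{{\boldsymbol u}}\def\bw{{\boldsymbol w}}
\def\be{{\boldsymbol e}}\def\br{{\boldsymbol r}}\def\bA{{\boldsymbol A}}\def\bB{{\boldsymbol B}}
\def\bD{{\boldsymbol D}}\def\bH{{\boldsymbol H}}\def\bI{{\boldsymbol I}}\def\bM{{\boldsymbol M}}
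\def\bN{{\boldsymbol N}}\def\bP{{\boldsymbol P}}\def\bR{{\boldsymbol R}}\def\bT{{\boldsymbol T}}
\def\bU{{\boldsymbol U}}\def\bth{{\boldsymbol\theta}}\def\bze{{\boldsymbol\zeta}}\def\bxi{{\boldsymbol\xi}}
\def\bGa{{\boldsymbol\Gamma}}\def\bOm{{\boldsymbol\Omega}}\def\bXi{{\boldsymbol\Xi}}\def\bTh{{\boldsymbol\Theta}}
\def\hbx{\hat{\boldsymbol x}}\def\tom{\tilde\omega}

\title{Optimal Preprocessing and Combination of Linear and Spectral Statistics for Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a generalized linear model with Gaussian sensing vectors, a first estimate of the signal is often computed from a weighted sum $\bh$ of the sensing vectors and a weighted covariance matrix $\bD$. Mondelli, Thrampoulidis and Venkataramanan found the limiting joint distribution of the signal, $\bh$, and the principal eigenvector of $\bD$, and hence the best entrywise combination of the last two. They left open how to choose the two weight functions jointly. We treat the larger problem in which all of $\bD$ may be used. The optimal weights are $m/v$ and $1-1/v$, where $m$ and $v$ are the conditional mean and variance of the linear measurement given the output. We first extend the joint distribution theorem, under weaker hypotheses, to include the estimator $(\bI-\bD)^{-1}\bh$ formed with these weights. In the limit this estimator is a sufficient statistic, and it strictly improves on the earlier combination for every choice of its weights. We then show that, for channels of finite mutual information, the same weights are optimal for every prior and against all measurable estimators, up to an arbitrarily small fraction of additional samples. For i.i.d.\ priors we compute the optimal overlap. For the spherical prior it is attained by solving one linear system or computing one eigenvector.
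\end{abstract}

\section{Introduction}

Suppose that a signal $\bx\in\R^d$ is observed through a generalized linear model (GLM),
\begin{equation}\label{eq:model}
y_i\sim p(y\mid\<\bx,\ba_i\>),\qquad 1\le i\le n,
\end{equation}
with Gaussian sensing vectors $\ba_i$ and $n/d\to\delta\in(0,\infty)$. Phase retrieval, quantized sensing and logistic regression are all of this type. We judge an estimate $\hbx$ by its overlap $\ov(\hbx,\bx)=|\<\hbx,\bx\>|/(\|\hbx\|\|\bx\|)$. Given preprocessing functions $\cT_L$ and $\cT_s$, define
\begin{equation}\label{eq:hD}
\bh=\sum_{i=1}^n\cT_L(y_i)\ba_i,\qquad \bD=\sum_{i=1}^n\cT_s(y_i)\ba_i\ba_i^\sT .
\end{equation}
The \emph{linear estimator} is $\bh$, and the \emph{spectral estimator} is the principal eigenvector of $\bD$. Regularized least squares \cite{TAH} is another function of $(\bh,\bD)$, with $\cT_s$ constant.

The overlap of the spectral estimator was computed in \cite{LL,MM} and maximized over $\cT_s$ in \cite{LAL}. The work closest to ours is that of Mondelli, Thrampoulidis and Venkataramanan \cite{MTV}. Their main theorem gives the limiting joint empirical distribution of the signal and the two estimators, from which they derive the best entrywise combination. They pose the joint choice of $\cT_L$ and $\cT_s$ as an open problem, and they ask whether $\cT_s$ must be bounded from below. Their theorem has since been extended to mixed GLMs \cite{ZMV}. Spectral estimators have also been analyzed for correlated and orthogonally invariant designs \cite{ZJVM1,ZJVM2} and for multi-index models \cite{KZM,KMP}, and they have been used to initialize approximate message passing \cite{MV}. These works extract only leading eigenvectors from the spectral matrix. To our knowledge, the following question has not been answered.
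\begin{center}
\emph{How well can $\bx$ be estimated from $\bh$ and $\bD$, and which preprocessing is best?}
\end{center}

Let $G\sim\normal(0,1)$, $Y\sim p(\cdot\mid G)$, $m(y)=\E\{G\mid Y=y\}$ and $v(y)={\rm Var}(G\mid Y=y)$. Our answer is
\begin{equation}\label{eq:star}
\cT_L^*=\frac mv,\qquad \cT_s^*=1-\frac1v,\qquad \hbx^*=(\bI-\bD_*)^{-1}\bh_*,
\end{equation}
where $\bh_*,\bD_*$ are the statistics \eqref{eq:hD} for $\cT_L^*,\cT_s^*$. In general these are not the separately optimal functions, which are $m$ and $1-1/(m^2+v)$ \cite{MTV,LAL}. We prove three results.
\begin{itemize}
\item Theorem \ref{th:joint} extends the joint law of \cite{MTV}. It needs no continuity of the preprocessing and no lower bound on $\cT_s$, and it includes $\hbx^*$ as a fourth coordinate. Given that coordinate, the linear and spectral coordinates carry no further information on the signal. Entrywise denoising of $\hbx^*$ \emph{strictly} beats the optimal combination of \cite{MTV}, whatever preprocessing the latter uses (Corollary \ref{cor:strict}).
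\item Theorem \ref{th:opt} shows that $(\cT_L^*,\cT_s^*)$ is optimal for \emph{every} prior. The competitor may use any preprocessing and any measurable function of $(\by,\bh,\bD)$.
\item Theorem \ref{th:iid} gives the optimal overlap for i.i.d.\ priors. For the spherical prior its square is the largest root $q_*\in[0,1)$ of
\begin{equation}\label{eq:q}
\frac q{1-q}=\delta\,\E\left\{\frac{1-v(Y)}{1-q+q\,v(Y)}\right\},
\end{equation}
and $\hbx^*$ attains it whenever $m\not\equiv0$.
\end{itemize}

The functions \eqref{eq:star} come from replacing the law of $G$ given $Y$ by $\normal(m,v)$. This is the moment matching step of expectation propagation \cite{Minka}, which was related to spectral methods in \cite{MDXMW}. The resulting model is a case of the Gaussian inverse regression model of Cook and Forzani \cite{CF}, and in it $(\bh_*,\bD_*)$ is exactly sufficient. Our main technical step shows that the true data can be moved to within relative entropy $o(n)$ of this model without changing $\bh$ or $\bD$.

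Section \ref{sec:prel} fixes the setting, Section \ref{sec:main} states the results, and Section \ref{sec:ex} gives examples. The three theorems are proved in Sections \ref{sec:p1}--\ref{sec:p3}.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation and Definitions}
Norms are Euclidean for vectors and operator norms for matrices, and $\|\cdot\|_F$ is the Frobenius norm. ``With high probability'' (w.h.p.) means with probability tending to one. A function $\psi$ is in ${\rm PL}(k)$ if $|\psi(a)-\psi(b)|\le C(1+\|a\|^{k-1}+\|b\|^{k-1})\|a-b\|$. We write $W_k$ for the Wasserstein distance, $\KL$ for relative entropy, $I$ for mutual information, and $\phi(t)=t\log t$. We use the standard inequality
\begin{equation}\label{eq:ent}
P(E)\le\frac{\KL(P\|Q)+\log2}{\log(1/Q(E))}.
\end{equation}

\subsection{Generalized Linear Model}
Throughout, $\|\bx\|^2=d$, and ``the sphere'' has radius $\sqrt d$. The rows $\ba_i$ of $\bA$ are i.i.d.\ $\normal(0,\bI/d)$, and $\bg=\bA\bx$. The pairs $(g_i,y_i)$ are thus independent copies of $(G,Y)$. The channel and the preprocessing functions do not depend on $d$. Inside expectations, $m$ and $v$ stand for $m(Y)$ and $v(Y)$. Note that $\E\{m^2+v\}=1$.

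\subsection{Linear and Spectral Estimators}
Let $T$ be a measurable function of $Y$ and let $\beta>0$. We call $(T,\beta)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
{\rm ess\,sup}\,\beta T<1\quad\text{and}\quad\delta\,\E Z^2<1,\qquad\text{where } Z=\frac{\beta T}{1-\beta T}.
\end{equation}
The variable $Z$ is bounded even when $T$ is unbounded from below. Put $T_L=\cT_L(Y)$ and $T_s=\cT_s(Y)$.

\medskip
\textbf{(A1)} $0<\E T_L^2<\infty$.

\textbf{(A2)} For some $\beta_s$ the pair $(T_s,\beta_s)$ is admissible, and its variable $Z_s$ has $\delta\,\E\{Z_s(G^2-1)\}=1$.
\medskip

Condition \textbf{(A2)} says that $\delta$ is above the spectral threshold. The hypotheses of \cite[Theorem 1]{MTV} imply it, with $\beta_s=1/\lambda_\delta^*$ in the notation there. Define $n_L^2=(\E\{GT_L\})^2+\E T_L^2/\delta$ and
\begin{equation}\label{eq:rho}
\rho_L=\frac{\E\{GT_L\}}{n_L},\qquad
\rho_s=\Big(1+\frac{\delta\,\E\{Z_s^2G^2\}}{1-\delta\,\E Z_s^2}\Big)^{-1/2},\qquad
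\rho_{Ls}=\frac{\rho_s\,\E\{GT_L(1+Z_s)\}}{n_L}.
\end{equation}

\subsection{The Fixed Point Equation}\label{sec:fp}
Suppose that $v>0$ almost surely. On $[0,1)$, equation \eqref{eq:q} is equivalent to $q=F(q)$, where
\[
F(q)=\delta\,\E\Big\{1-\frac v{1-q+qv}\Big\}.
\]
This function is continuous and concave on $[0,1]$, and strictly concave unless $v\equiv1$. Also $F(0)=\delta\,\E m^2$ and $F(1)=0$. Hence the largest root $q_*$ exists. If $\E m^2>0$, it is positive and is the only root.

\section{Main Results}\label{sec:main}

\subsection{Joint Distribution of the Estimators}

Here $\bx$ is deterministic, and we make two further assumptions.

\medskip
\textbf{(B1)} For some $k\ge2$, the empirical distribution of $\bx$ converges in $W_k$ to a law $P_X$.

\textbf{(B2)} $v>0$ almost surely, and $\E m^2>0$.
\medskip

The condition $\E m^2>0$ says that some linear estimator is informative, which \cite{MTV} also assumes. Let $\bx^{\rm L}$, $\bx^{\rm s}$, $\bx^*$ be the vector $\bh$, the principal eigenvector of $\bD$, and $\hbx^*$, each rescaled to norm $\sqrt d$. The sign of $\bx^{\rm s}$ is fixed by $\<\bx^{\rm s},\bx\>\ge0$.

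\begin{theorem}[Joint distribution]\label{th:joint}
Assume \textbf{(A1)}, \textbf{(A2)}, \textbf{(B1)}, \textbf{(B2)}, and let $\rho_*=\sqrt{q_*}$. Then $\bI-\bD_*$ is positive definite w.h.p., and for every $\psi:\R^4\to\R$ in ${\rm PL}(k)$,
\begin{equation}\label{eq:joint}
\frac1d\sum_{j=1}^d\psi(x_j,x_j^{\rm L},x_j^{\rm s},x_j^*)\longrightarrow\E\,\psi(X,X_L,X_s,X_*)\quad\text{in probability}.
\end{equation}
Here $X\sim P_X$ and $X_a=\rho_aX+W_a$ for $a\in\{L,s,*\}$. The vector $(W_L,W_s,W_*)$ is centered Gaussian and independent of $X$, with covariance determined by
\begin{equation}\label{eq:cov}
\E X_a^2=1,\qquad\E X_LX_s=\rho_{Ls},\qquad\E X_*X_L=\rho_L/\rho_*,\qquad\E X_*X_s=\rho_s/\rho_*.
\end{equation}
Moreover, $X\to X_*\to(X_L,X_s)$ is a Markov chain. Without \textbf{(A2)} the statement holds with $\bx^{\rm s}$ deleted. Without \textbf{(B2)}, \eqref{eq:joint} holds with $\bx^*$ deleted.
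\end{theorem}

\begin{remark}[Comparison of hypotheses]
The law of the first three coordinates is that of \cite[Theorem 1]{MTV}. That theorem requires Lipschitz preprocessing, bounded $T_s$ with enough mass near its supremum, and $2k-2$ moments of $X$ and $Y$. None of these is needed here. On the other hand, we prove convergence in probability, whereas \cite{MTV} proves it almost surely.
\end{remark}

The optimal combination of \cite[Theorem 2]{MTV} has limiting squared overlap $\rho_c^2=\E\{\E\{X\mid X_L,X_s\}^2\}$.

\begin{corollary}[Strict improvement]\label{cor:strict}
Under the assumptions of Theorem \ref{th:joint}, if $X$ is not constant, then
\[
\E\{\E\{X\mid X_*\}^2\}>\rho_c^2 .
\]
Hence there is a Lipschitz $f:\R\to\R$, applied entrywise, for which $\ov(f(\bx^*),\bx)$ converges to a limit larger than $\rho_c$.
\end{corollary}

The proof is in Appendix \ref{app:strict}.

\subsection{Optimal Preprocessing and Combination}

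Now let $\bx$ be drawn from a prior $\pi_d$ on the sphere, independently of $\bA$. For an observation $O$, set
\[
\Opt(O)=\sup_{\hbx}\ \E\,\ov^2(\hbx(O),\bx),
\]
where the supremum is over all measurable estimators. Randomized estimators do no better. A subscript on $\Opt$ indicates the sampling ratio. In place of the earlier assumptions we need only the following.

\medskip
\textbf{(C)} $I(G;Y)<\infty$ and $\P(v\ne1)>0$.
\medskip

The first condition implies $v>0$. It holds for all finite output alphabets, and for $Y=f(G)+\sigma W$ with $\sigma>0$, Gaussian $W$ and $\E f(G)^2<\infty$. If the second condition fails, then $m\equiv0$, $v\equiv1$, and neither the linear nor the spectral estimator is informative.

\begin{theorem}[Optimal preprocessing for every prior]\label{th:opt}
Assume \textbf{(C)}. For every sequence of priors $\pi_d$, all measurable $\cT_L,\cT_s:\R\to\R$, and all $0<\delta<\delta'$,
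\[
\Opt_\delta(\by,\bh,\bD)\le\Opt_{\delta'}(\bh_*,\bD_*)+o(1).
\]
\end{theorem}

For i.i.d.\ priors the extra samples can be removed, and the optimum can be computed. Let $I_X(\gamma)=I(X;\sqrt\gamma X+W)$, with $W\sim\normal(0,1)$ independent of $X\sim P_X$. For $q\in[0,1]$ define
\begin{equation}\label{eq:Phi}
\Phi_\delta(q)=\sup_{\gamma\ge0}\Big\{I_X(\gamma)-\frac{\gamma(1-q)}2\Big\}+\frac\delta2\,\E\log\frac{1-q+qv}v .
\end{equation}
Call $\delta$ \emph{regular} if $\Phi_\delta$ has a unique minimizer, denoted $q_X(\delta)$.

\begin{theorem}[Optimal overlap]\label{th:iid}
Assume \textbf{(C)}. Let $P_X$ be non-degenerate, with $\E X^2=1$ and $\E|X|^3<\infty$. Let $\bx=\sqrt d\,\bxi/\|\bxi\|$, where $\bxi$ has i.i.d.\ entries of law $P_X$ (if $\bxi=0$, let $\bx$ be a fixed point of the sphere). Then all but countably many $\delta$ are regular. For regular $\delta$ and all measurable $\cT_L,\cT_s$,
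\[
\limsup_{d\to\infty}\Opt_\delta(\by,\bh,\bD)\le q_X(\delta)=\lim_{d\to\infty}\Opt_\delta(\bh_*,\bD_*).
\]
\end{theorem}

\begin{remark}[Why finite information?]
Let $Y=G^2$, $\cT_s(y)=1/y$, and let $\bx$ be uniform on $\{\pm1\}^d$. Almost surely, the equation $\bx^\sT\bD\bx=n$ determines $\pm\bx$, at any $\delta$. Yet $\Phi_\delta(0)<\log2=\Phi_\delta(1)$ for small $\delta$. So Theorem \ref{th:iid} fails without the assumption $I(G;Y)<\infty$.
\end{remark}

\begin{remark}[Scope]
The upper bounds concern one matrix $\bD$, as in \cite{MTV}. Two matrices can already reveal the individual samples: if $n<d$ and $T_s$ has no atoms, then $\bA^\sT\bA$ and $\bD$ determine the matrices $\ba_i\ba_i^\sT$ by simultaneous diagonalization. The bounds do not apply to algorithms that return to the raw data, such as that of \cite{MV}. For non-Gaussian $P_X$ we do not claim that $q_X(\delta)$ is attainable in polynomial time.
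\end{remark}

\subsection{A Special Case: The Spherical Prior}

\begin{corollary}[An explicit optimal estimator]\label{cor:sphere}
Assume \textbf{(C)} and let $\bx$ be uniform on the sphere. Then every $\delta>0$ is regular, and $q_X(\delta)=q_*$. This squared overlap is attained by $\hbx^*$ if $\E m^2>0$, and by the principal eigenvector of $\bD_*$ if $m\equiv0$.
\end{corollary}

\begin{proof}
Take $X\sim\normal(0,1)$. The supremum in \eqref{eq:Phi} is $-\frac12(q+\log(1-q))$, so $\Phi_\delta'(q)=(q-F(q))/(2(1-q))$. By strict concavity of $F$, this is negative on $(0,q_*)$ and positive on $(q_*,1)$. If $\E m^2>0$, apply Theorem \ref{th:joint}.

Suppose that $m\equiv0$ and $q=q_*>0$; if $q_*=0$ there is nothing to attain. Put $\beta_s=1-q$ and $\Delta=\beta_s+qv$, so that $Z_s=\beta_s(v-1)/\Delta$. As $\E v=1$, equation \eqref{eq:q} reads $\delta\beta_s\E\{(v-1)^2/\Delta\}=1$. This gives $\delta\,\E\{Z_s(G^2-1)\}=1$ and $1-\delta\,\E Z_s^2=\delta q\,\E\{Z_s^2v\}/\beta_s>0$. So \textbf{(A2)} holds and $\rho_s^2=q$.
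\end{proof}

For $m\equiv0$, this eigenvector and its overlap are those of \cite{LAL}. There it is shown to be the best principal eigenvector. Corollary \ref{cor:sphere} shows that it is best among all functions of $(\by,\bh,\bD)$.

\section{Examples}\label{sec:ex}

\paragraph{Linear channel.} For $Y=G+\sigma W$ we get $\cT_L^*(y)=y/\sigma^2$ and $\cT_s^*=-1/\sigma^2$. Thus $\hbx^*$ is the usual posterior mean under a Gaussian prior.

\paragraph{One-bit measurements.} For $Y={\rm sign}(G)$ we have $\E\{G^2\mid Y\}=1$, so \textbf{(A2)} never holds. The matrix $\bD$ is still useful. Here $v=1-2/\pi$, and $\hbx^*$ is a ridge estimator. At $\delta=2$, \eqref{eq:q} gives $q_*\approx0.696$, while the best linear estimator has squared overlap $4/(4+\pi)\approx0.560$. Under the spherical prior, no function of $(\by,\bh,\bD)$ exceeds $q_*$.

\paragraph{Quadratic link.} Let $Y=(G+c)^2$ with $c\ne0$. For $c=0.15$ this is, up to a shift, the noiseless version of the link $0.3g+g^2$ studied in \cite{MTV}. We have
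\[
m(y)=\sqrt y\tanh(c\sqrt y)-c,\qquad v(y)=y/\cosh^2(c\sqrt y).
\]
Both optimal preprocessing functions are unbounded. Theorem \ref{th:joint} and Corollary \ref{cor:strict} apply without truncating them.

\section{Proof of Theorem \ref{th:joint}}\label{sec:p1}

\subsection{Proof Sketch}
By rotational invariance, the joint law is determined by the inner products among the four vectors. For a single estimator this was noted in \cite{MTV}. We compute the inner products by separating the signal direction, as in \cite{LL,MM}. The component of each estimator orthogonal to $\bx$ is a resolvent applied to a vector, and one formula (Lemma \ref{lem:two}) covers every pair.

Until the last step we use coordinates in which $\bx=\sqrt d\,\be_1$. Then $\bA=[\bg/\sqrt d,\ \bB]$, where $\bB$ has i.i.d.\ $\normal(0,1/d)$ entries and is independent of $(\bg,\by)$. Its rows are $\bb_i$. Limits are in probability.

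\subsection{Resolvent Estimates}
For an admissible pair $(T,\beta)$, let $\bT=\diag(T_1,\dots,T_n)$ contain the sample values of $T$, and set
\[
\Lambda_T(u)=\frac1u+\delta\,\E\frac T{1-uT},\qquad\lambda=\Lambda_T(\beta)=\frac{1+\delta\,\E Z}\beta,\qquad\bR=(\lambda\bI-\bB^\sT\bT\bB)^{-1}.
\]
We use two known facts about i.i.d.\ weights independent of $\bB$.
\begin{itemize}
\item[(F1)] If $T$ takes finitely many values and $\max T>0$, then the top eigenvalue of $\bB^\sT\bT\bB$ converges to $\min\{\Lambda_T(u):0<u<1/\max T\}$. This is \cite[Lemma 2]{MM}, restated as \cite[Lemma 2.2]{MTV}, for a channel whose output is independent of its input.
\item[(F2)] For any real $T$, the spectral distribution of $\bB^\sT\bT\bB$ converges to a law $\mu$ whose transform $u(z)=\int(z-t)^{-1}\mu({\rm d}t)$ satisfies $\Lambda_T(u(z))=z$ for non-real $z$ \cite{SB}.
\end{itemize}

\begin{lemma}\label{lem:edge}
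Let $(T,\beta)$ be admissible and put $\bGa=\bT+\bT\bB\bR\bB^\sT\bT$. There are constants $c,C>0$ such that w.h.p.
\[
\bB^\sT\bT\bB\preceq(\lambda-c)\bI,\qquad\|\bR\bB^\sT\bT\|\le C,\qquad\|\bGa\|\le C.
\]
Moreover, $d^{-1}\tr\bR\to\beta$.
\end{lemma}

\begin{proof}
The function $u^2\Lambda_T'(u)=\delta\,\E(uT/(1-uT))^2-1$ is nondecreasing, and it is negative at $\beta$. So $\Lambda_T$ is strictly decreasing on $(0,\beta']$ for some $\beta'>\beta$ with ${\rm ess\,sup}\,\beta'T<1$.

Round $T$ up to a finite-valued $T'<1/\beta'$. If necessary, raise $T'$ to a positive value on an independent event of small probability. By dominated convergence we can arrange that $\Lambda_{T'}(\beta')<\lambda$. Then (F1) gives $\bB^\sT\bT\bB\preceq\bB^\sT\bT'\bB\preceq(\lambda-c)\bI$ w.h.p.

It follows that $d^{-1}\tr\bR\to u(\lambda)$. On $[\lambda,\infty)$ the function $u$ is positive and continuous, it vanishes at infinity, and $\Lambda_T(u(z))=z$ whenever $u(z)\le\beta'$. Hence $u(z)\ne\beta$ for $z>\lambda$, so $u(\lambda)\le\beta$. Strict monotonicity of $\Lambda_T$ gives $u(\lambda)=\beta$.

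For $\bw\in\R^n$, the function
\[
J(\bth)=\lambda\|\bth\|^2-\sum_iT_i(\<\bb_i,\bth\>+w_i)^2
\]
has minimizer $\bR\bB^\sT\bT\bw$ and minimum $-\bw^\sT\bGa\bw$. Replacing $T$ by $T'$ shows that w.h.p.\ $J(\bth)\ge\frac c2\|\bth\|^2-C\|\bw\|^2$ for all $\bth,\bw$.

Choose $K$ with $\delta\,\P(T<-K)<1/3$, and let $S=\{i:T_i<-K\}$. W.h.p.\ $|S|\le d/2$ and the singular values of the row submatrix $\bB_S$ are at least $1/4$. The least-norm solution of $\bB_S\bth=-\bw_S$ cancels all terms with $i\in S$, so $\min J\le C\|\bw\|^2$. The two bounds on $J$ give both norm estimates.
\end{proof}

Let $U$ be a square-integrable function of $(G,Y)$, with vector of sample values $\bU$. Define
\[
\bN=\beta^{-1}\bI-\bT,\qquad\bth(U)=\bR\bB^\sT\bN\bU .
\]

\begin{lemma}\label{lem:two}
For an admissible pair,
\begin{equation}\label{eq:one}
\frac1d\,\bg^\sT(\bI+\bT\bB\bR\bB^\sT)\bN\bU\to\frac\delta\beta\,\E\{GU\}.
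\end{equation}
For two admissible pairs, distinguished by subscripts $1$ and $2$,
\begin{equation}\label{eq:two}
\frac1d\<\bth_1(U_1),\bth_2(U_2)\>\to\frac{\delta\,\E\{U_1U_2\}}{1-\delta\,\E\{Z_1Z_2\}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bM$ be either $(\bI+\bT\bB\bR\bB^\sT)\bN$ or $\bN_1\bB\bR_1\bR_2\bB^\sT\bN_2$. By Lemma \ref{lem:edge}, $\|\bM\|\le C$ w.h.p. By truncation and the law of large numbers, it suffices to evaluate its bilinear form on the sample values of two bounded functions.

Multiply the rows of $\bB$ by independent uniform signs $\epsilon_i$. This preserves the law of $\bB$, the resolvents and $\|\bM\|$, and it multiplies $M_{ij}$ by $\epsilon_i\epsilon_j$. So on $\{\|\bM\|\le C\}$ the off-diagonal part of the form has second moment $O(\|\bM\|_F^2)=O(n)$, and it is negligible.

For the diagonal, fix $i$ and let $\bR^{(i)}$ be the resolvent without row $i$. Lemma \ref{lem:edge} applies to it, and it is independent of $\bb_i$. Hence
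\[
\bb_i^\sT\bR^{(i)}\bb_i\to\beta,\qquad\bb_i^\sT\bR_1^{(i)}\bR_2^{(i)}\bb_i-\tau_n\to0,\qquad\text{where }\tau_n=\tfrac1d\tr\bR_1\bR_2 .
\]
The second limit also uses that $\bR-\bR^{(i)}$ has rank at most one and bounded norm. Now
\[
\bR\bb_i=\frac{\bR^{(i)}\bb_i}{1-T_i\,\bb_i^\sT\bR^{(i)}\bb_i}.
\]
So in the two cases $M_{ii}=1/\beta+o_P(1)$ and $M_{ii}=\tau_n/(\beta_1\beta_2)+o_P(1)$. The indices are exchangeable and the entries are bounded w.h.p., so the average absolute error also tends to zero. This proves \eqref{eq:one}.

To find $\tau_n$, use $\tr\bR_2=\lambda_1\tr\bR_1\bR_2-\tr\bT_1\bB\bR_1\bR_2\bB^\sT$. The last matrix has bounded norm, and its $i$th diagonal entry is $\tau_nZ_{1,i}(1+Z_{2,i})/\beta_1+o_P(1)$. Since $\beta_1\lambda_1=1+\delta\,\E Z_1$, we get
\[
\beta_1\beta_2=\tau_n(1-\delta\,\E\{Z_1Z_2\})+o_P(1).
\]
The factor in parentheses is positive by Cauchy--Schwarz, and \eqref{eq:two} follows.
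\end{proof}

\subsection{The Three Estimators}
We show that each estimator, suitably scaled, equals $\alpha\bx+\bth(U)$ up to an error of norm $o_P(\sqrt d)$, where $\bth(U)$ is viewed as a vector in $\bx^\perp$ and
\begin{equation}\label{eq:form}
U-\alpha ZG\ \text{ is a function of }Y,\qquad\alpha(1+\delta\,\E Z)=\delta\,\E\{GU\}.
\end{equation}
Let $S(z)$ be the Schur complement of the lower right block of $z\bI-\bA^\sT\bT\bA$. The choice $U=ZG$ gives $\bN\bU=\bT\bg$, so by \eqref{eq:one},
\begin{equation}\label{eq:schur}
S(\lambda)=\lambda-\frac{\bg^\sT\bGa\bg}d\to\frac{1-\delta\,\E\{Z(G^2-1)\}}\beta .
\end{equation}

\paragraph{Linear estimator.} Take $T=0$, $\beta=1$, $U_L=T_L$ and $\alpha=\delta\,\E\{GT_L\}$.

\paragraph{Spectral estimator.} Take $(T_s,\beta_s)$, so that $S(\lambda)\to0$. On $(\lambda-c,\infty)$ we have $S'\ge1$. Hence w.h.p.\ $\bD$ has exactly one eigenvalue $\hat\lambda$ in this interval, and $\hat\lambda\to\lambda$. Its eigenvector is
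\[
\bx+(\hat\lambda\bI-\bB^\sT\bT\bB)^{-1}\bB^\sT\bT\bg .
\]
By the resolvent identity this has the required form, with $\alpha=1$ and $U_s=Z_sG$.

\paragraph{The estimator $\hbx^*$.} Write $q=q_*$, $\beta=1-q$ and $\Delta=\beta+qv$. For $T=1-1/v$ we have $1-\beta T=\Delta/v$ and $Z_*=\beta(v-1)/\Delta$. Since $1/\Delta=1+q(1-v)/\Delta$ and $\E\{1-v\}=\E m^2$, equation \eqref{eq:q} becomes
\begin{equation}\label{eq:q2}
q=\delta\beta\,\E m^2+\delta\beta q\,\E\{(v-1)^2/\Delta\}.
\end{equation}
As $\Delta\ge\beta$, we get $\delta\,\E Z_*^2\le\delta\beta\,\E\{(v-1)^2/\Delta\}<1$. Also $\beta T<\beta<1$, so the pair is admissible. Using $\E\{G^2\mid Y\}=v+m^2$ and \eqref{eq:q2},
\begin{equation}\label{eq:pos}
q\big(1-\delta\,\E\{Z_*(G^2-1)\}\big)=\delta\beta\,\E\Big\{m^2-\frac{q(v-1)m^2}\Delta\Big\}=\delta\beta\,\E\frac{m^2}\Delta>0 .
\end{equation}
Equation \eqref{eq:q} also says that $\delta\,\E Z_*=-q$, that is, $\lambda=1$. By Lemma \ref{lem:edge}, \eqref{eq:schur} and \eqref{eq:pos}, the matrix $\bI-\bD_*$ is positive definite w.h.p.

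With $U_0=\beta m/\Delta$, which is square integrable, we have $\bh_*=\bA^\sT\bN\bU_0$. Block elimination gives $\hbx^*=\alpha_n\bx+\bth(U_0)+\alpha_n\bth(Z_*G)$, where
\[
\alpha_nS(1)=\frac1d\,\bg^\sT(\bI+\bT\bB\bR\bB^\sT)\bN\bU_0\to\delta\,\E\frac{m^2}\Delta .
\]
Thus $\alpha_n\to q$, and \eqref{eq:form} holds with $\alpha=q$ and
\[
U_*=U_0+qZ_*G=\beta m+qZ_*(G-m).
\]

\begin{proof}[\textbf{Proof of Theorem \ref{th:joint}}]
Formula \eqref{eq:two} gives the limits $\rho_L,\rho_s,\rho_{Ls}$ in \eqref{eq:rho} directly. Keep the notation $q,\beta,\Delta$ of the last paragraph, and let $\hbx$ be any of the three estimators, with parameters $(\alpha,Z,U)$. By \eqref{eq:form}, $\E\{(G-m)U\mid Y\}=\alpha Zv$. Therefore
\begin{align*}
\delta\,\E\{U_*U\}&=\beta\big(\delta\,\E\{GU\}-\alpha\delta\,\E\{Zv\}\big)+\alpha\delta q\,\E\{Z_*Zv\}\\
&=\alpha\beta+\alpha\delta\,\E\{Z(qvZ_*-\beta(v-1))\}=\alpha\beta\big(1-\delta\,\E\{ZZ_*\}\big),
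\end{align*}
where the last step uses $\beta(v-1)=\Delta Z_*$. By \eqref{eq:two},
\[
\tfrac1d\<\hbx^*,\hbx\>\to q\alpha+\beta\alpha=\alpha=\lim\tfrac1d\<\bx,\hbx\>.
\]
Taking $\hbx=\hbx^*$ gives $\|\hbx^*\|^2/d\to q$, so the overlap of $\hbx^*$ tends to $\sqrt q$. The other two choices give the remaining inner products in \eqref{eq:cov}.

Return to the original coordinates. Let $\bP$ be the projection onto $\bx^\perp$ and let $\bTh=\bP[\bx^{\rm L},\bx^{\rm s},\bx^*]$. The law of the three estimators is invariant under orthogonal maps that fix $\bx$. So, jointly with their components along $\bx$, the matrix $\bTh$ has the law of
\[
\bP\bXi(\bXi^\sT\bP\bXi)^{-1/2}(\bTh^\sT\bTh)^{1/2},
\]
where $\bXi$ is an independent standard Gaussian $d\times3$ matrix. In this representation each estimator is a linear combination of $\bx$ and the columns of $\bXi$, with coefficients that converge to constants. By \textbf{(B1)} and the law of large numbers, the empirical law of the rows of $[\bx,\bXi]$ converges in $W_k$ to $P_X\otimes\normal(0,\bI_3)$. This proves \eqref{eq:joint}.

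Finally, for $a\in\{L,s\}$, the variables $X_a-(\rho_a/\rho_*)X_*=W_a-(\rho_a/\rho_*)W_*$ are uncorrelated with $W_*$ by \eqref{eq:cov}. They are therefore jointly independent of $(X,X_*)$, which gives the Markov property. Assumption \textbf{(A2)} was used only for $\bx^{\rm s}$, and \textbf{(B2)} only for $\bx^*$.
\end{proof}

\section{Proof of Theorem \ref{th:opt}}\label{sec:p2}

\subsection{Proof Sketch}
Let $\nu=P_Y\otimes\normal(0,\bI/d)$. In the \emph{surrogate model} $Q^n$, we draw $\bx\sim\pi_d$ and then independent samples $\omega_i=(y_i,\ba_i)$ with $\nu$-density $L(y_i,\<\ba_i,\bx\>)$, where
\begin{equation}\label{eq:L}
L(y,g)=v(y)^{-1/2}\exp\Big(\frac{g^2}2-\frac{(g-m(y))^2}{2v(y)}\Big).
\end{equation}
It differs from the GLM only in that $g_i$ given $y_i$ is $\normal(m(y_i),v(y_i))$. Its likelihood is a function of $\by$ times $\exp(\<\bh_*,\bx\>+\frac12\bx^\sT\bD_*\bx)$. Hence $(\bh_*,\bD_*)$ is sufficient for $\bx$ under $Q^n$.

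Let $\ell(y,\cdot)$ be the density of the true law of $G$ given $Y=y$ with respect to $\normal(m(y),v(y))$. Then
\begin{equation}\label{eq:split}
I(G;Y)=\E\log\ell(Y,G)+\kappa,\qquad\kappa=\E_Q\log L=\tfrac12\E\log(1/v).
\end{equation}
Both terms are nonnegative, so both are finite under \textbf{(C)}.

Call a sample $\tom=(\tilde\by,\tilde\bA)$ of size $n$, jointly distributed with $\bx\sim\pi_d$, \emph{near-surrogate} if the law $\tilde P$ of $(\bx,\tom)$ satisfies $\KL(\tilde P\|Q^n)=o(n)$. The proof has three steps. First, $(\by,\bh,\bD)$ can be computed from a near-surrogate sample. Second, such a sample can be coupled with a surrogate sample so that each adds only $o(n)$ nats about $\bx$ to the other. Third, $o(n)$ nats can be traded for a small fraction of additional samples.

\subsection{Reduction to the Surrogate Model}

\begin{lemma}\label{lem:red}
For all measurable $\cT_L,\cT_s$ there is a random matrix $\tilde\bA$ such that $(\by,\tilde\bA)$ is near-surrogate, has the same statistics $\bh,\bD$ as $(\by,\bA)$, and satisfies $\E\|\tilde\bA\bx\|^2\le n+o(n)$.
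\end{lemma}

\begin{proof}
Fix $K>1$ and $\eps\in(0,1)$. Call a label \emph{good} if $v\in[1/K,K]$ and $|\cT_s|\in\{0\}\cup[1/K,K]$. Up to a null set, partition the good labels into at most $C_K/\eps$ cells of positive probability, of the following kind. On each cell either $\cT_s=0$, or $\cT_s$ has constant sign and $|\cT_s|$ varies by a factor at most $1+\eps$.

For good $y_i$, put $t_i=|\cT_s(y_i)|$, or $t_i=1$ if this is zero. Write $m_i=m(y_i)$, $v_i=v(y_i)$ and
\[
z_i=\cT_L(y_i),\qquad u_i=(g_i-m_i)/\sqrt{v_i},\qquad w_i=t_iv_i\in[K^{-2},K^2].
\]
Given $\by$, the $u_i$ are independent with mean $0$ and variance $1$. Under $Q^n$ they are standard Gaussian.

\emph{Step 1: the statistics of one cell.} Restrict all vectors to the $N$ indices in one cell; w.h.p.\ $N$ is of order $n$. Let $\cE$ be the span of $(\sqrt{v_i}z_i)_i$ and $(\sqrt{v_i}t_im_i)_i$, of dimension $j\le2$. Set
\[
S=(\Pi_\cE\bu,\ \|\bu\|_w^2)\in\cE\times\R,\qquad\|\bu\|_w^2=\sum w_iu_i^2 .
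\]
Together with $\by$, this determines $\sum z_ig_i$ and $\sum t_ig_i^2$. Let $p$ and $p_0$ be the densities of $S$ given $\by$ in the GLM and in the surrogate model. We claim that, in the GLM, for every $a>0$,
\begin{equation}\label{eq:dens}
p(S)\le e^{an}\quad\text{and}\quad p_0(S)\ge e^{-an}\qquad\text{w.h.p.}
\end{equation}

For the first bound, the Cauchy--Binet formula gives $j$ coordinates on which an orthonormal basis of $\cE$ has a minor of absolute value at least $1/N$. Add two more coordinates to obtain a set $J$, and condition on the coordinates outside $J$.

Suppose for a moment that $\bu_J$ is standard Gaussian. Then $\Pi_\cE\bu$ has density at most $N$. Given $\Pi_\cE\bu$, the vector $\bu_J$ is standard Gaussian on an affine plane. On this plane $\|\bu\|_w^2$ is a quadratic function whose quadratic part is at least $K^{-2}$ times the identity, so its density is at most $K^2$. Thus $S$ has density at most $NK^2$.

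The true law of $\bu_J$ has density $\prod_{i\in J}\ell(y_i,g_i)$ with respect to the Gaussian law. This product is at most $e^{an/2}$ w.h.p., because $\log\ell$ is integrable and so $\max_i\log^+\ell(y_i,g_i)=o_P(n)$. The set $\{p>e^{an}\}$ has Lebesgue measure at most $e^{-an}$. It therefore contains $S$ with probability at most $o(1)+nK^2e^{-an/2}$.

For the second bound, write a standard Gaussian vector as $\be+\varrho\bze$, with $\be\in\cE$ and $\bze$ uniform on the unit sphere of $\cE^\perp$. If $\|\be\|_w^2<\sigma$, the equation $\|\be+\varrho\bze\|_w^2=\sigma$ has one positive root $\varrho(\bze)$, and
\[
p_0(\be,\sigma)=\varphi_j(\be)\ \E_\bze\frac{\chi_{N-j}(\varrho(\bze))}{2\<\bze,\be+\varrho(\bze)\bze\>_w}.
\]
Here $\varphi_j$ and $\chi_{N-j}$ are the Gaussian and chi densities. Evaluate this at $(\be,\sigma)=S$. We have $\E\{\|\be\|^2\mid\by\}=j$, and by the law of large numbers
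\[
\sigma=(1+o_P(1))\sum w_i,\qquad\|\bze\|_w^2=(1+o_P(1))\frac1N\sum w_i .
\]
So $\varrho(\bze)=(1+o_P(1))\sqrt N$. At such points the chi density is $e^{-o_P(n)}$, and the denominator is $O_P(\sqrt n)$. This proves \eqref{eq:dens}.

\emph{Step 2: resampling $\bg$.} In each cell, draw $\tilde\bg$ from the surrogate law conditioned on $\by$ and on the observed value of $S$. Put $\tilde g_i=g_i$ at bad labels. The good coordinates contribute $\E\log\bar\ell$ to the relative entropy of $(\by,\tilde\bg)$ from the surrogate law, where $\bar\ell$ is the product over cells of $p(S)/p_0(S)$.

By \eqref{eq:dens}, the event $E=\{\log\bar\ell>an\}$ has probability $o(1)$ for every $a>0$. It is determined by $\by$ and the statistics $S$. So conditional Jensen's inequality for $\phi$ gives
\[
\E\{1_E\log\bar\ell\}\le\E\Big\{1_E\sum_{i\text{ good}}\log\ell(y_i,g_i)\Big\}=o(n),
\]
where the last step uses integrability of $\log\ell$. Thus the relative entropy of $(\by,\tilde\bg)$ is at most $n\,\E\{1_{Y\text{ bad}}\log\ell\}+o(n)$.

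\emph{Step 3: transforming $\bA$.} In each cell put $\br=\bg-\tilde\bg$, $\bOm=\diag(t_i)$ and
\[
\bH=\bI-\frac{2\,\br\br^\sT\bOm}{\br^\sT\bOm\br},
\]
with $\bH=\bI$ if $\br=0$. This is a reflection for the inner product $\bOm$, so $\bH^\sT\bOm\bH=\bOm$ and $|\det\bH|=1$. Since $\bg^\sT\bOm\bg=\tilde\bg^\sT\bOm\tilde\bg$, we have $\bH\bg=\tilde\bg$. Since $\sum z_ir_i=0$, the matrix $\bH^\sT$ fixes $(z_i)_i$. Also,
\[
\|\bH\|_F^2-N=4\Big(\frac{\|\br\|^2\|\bOm\br\|^2}{(\br^\sT\bOm\br)^2}-1\Big)\le\eps^2,
\]
because the bracket is the squared coefficient of variation of the $t_i$ under the weights $r_i^2$.

Assemble these blocks, with the identity at bad labels, into an $n\times n$ matrix $\bH$, and set $\tilde\bA=\bH\bA$. On each cell the spectral weights are $\pm\bOm$ or $0$. Hence $\bh$ and $\bD$ are unchanged. Moreover, $\tilde\bA\bx=\tilde\bg$ and $\|\tilde\bg\|^2\le(1+\eps)\|\bg\|^2$.

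Given $\bx$, the restriction of $\bA$ to $\bx^\perp$ consists of $d-1$ Gaussian columns, independent of $(\by,\bg,\tilde\bg)$. Multiplying one column by $\bH$ costs relative entropy $\frac12(\|\bH\|_F^2-n)$. By the chain rule and convexity,
\[
\limsup\frac1n\KL(\tilde P\|Q^n)\le\E\{1_{Y\text{ bad}}\log\ell\}+\frac{C_K\eps}{2\delta}.
\]
Let $\eps\to0$ and then $K\to\infty$. A diagonal choice of the parameters completes the proof.
\end{proof}

\subsection{Coupling with a Surrogate Sample}
We use Marton's sequential coupling \cite{Marton} and bound the information that it reveals.

\begin{lemma}\label{lem:couple}
A near-surrogate $\tom$ can be coupled with $\omega$ so that $(\bx,\omega)\sim Q^n$ and $I(\bx;\omega\mid\tom)=o(n)$. If in addition $\tilde\by\sim P_Y^{\otimes n}$ and $\E\|\tilde\bA\bx\|^2\le n+o(n)$, then also $I(\bx;\tom\mid\omega)=o(n)$.
\end{lemma}

\begin{proof}
Densities and integrals are with respect to $\nu$. Let $f$ be the surrogate density of one sample given $\bx$. Let $p_i$ be the density of $\tom_i$ given $(\bx,\tom_1,\dots,\tom_{i-1})$, and let $t_i=\int(f-p_i)_+$. The chain rule and Pinsker's inequality give $\sum\E t_i=o(n)$.

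Draw the pairs $(\tom_i,\omega_i)$ successively from the maximal coupling of $p_i$ and $f$. It has density $p_i\wedge f$ on the diagonal, and density $(p_i-f)_+\otimes(f-p_i)_+/t_i$ off it. Both marginals are as required.

For $\eta\in(0,1)$, consider the kernel that independently keeps each sample with probability $1-\eta$ and otherwise redraws it from $\nu$. This kernel does not depend on $\bx$. So $I(\bx;\omega\mid\tom)$ is at most the relative entropy of our coupling from the law obtained by applying the kernel to $\tom$. At step $i$ the density ratio is at most $1/(1-\eta)$ on the diagonal, and at most $(f-p_i)_+(\omega_i)/(\eta t_i)$ off it. Hence
\begin{equation}\label{eq:cpl}
I(\bx;\omega\mid\tom)\le\sum_i\E\Big\{\log\frac1{1-\eta}+t_i\log\frac1{\eta t_i}+\int\phi\big((f-p_i)_+\big)\Big\}.
\end{equation}
The middle terms sum to $o(n)$ by Jensen's inequality. For every $K>0$,
\begin{equation}\label{eq:ui}
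\int\phi\big((f-p_i)_+\big)\le\int(f-p_i)_+\log f\le Kt_i+\E_Q(\log L-K)_+ .
\end{equation}
Divide by $n$, let $n\to\infty$, and then let $K\to\infty$ and $\eta\to0$. This proves the first claim.

Symmetrically, $I(\bx;\tom\mid\omega)$ satisfies \eqref{eq:cpl} with $(p_i-f)_+$ in the last term. As $\phi$ is superadditive and convex,
\[
\phi\big((p_i-f)_+\big)\le\phi(p_i)-\phi(p_i\wedge f)\le\phi(p_i)-\phi(f)+(f-p_i)_+(1+\log f).
\]
We have $\int\phi(f)=\kappa$. In view of \eqref{eq:ui}, it remains to show that $\sum\E\int\phi(p_i)\le n\kappa+o(n)$. By the chain rule and \eqref{eq:L}, this sum equals
\[
\KL(\tilde P\|Q^n)+n\kappa+\frac12\E\|\tilde\bA\bx\|^2-\frac12\sum_i\E\tilde u_i^2,\qquad\tilde u_i=\frac{\<\tilde\ba_i,\bx\>-m(\tilde y_i)}{\sqrt{v(\tilde y_i)}}.
\]
Under the coupling, $\tilde u_i$ equals a standard Gaussian variable except with probability $\E t_i$. Truncating $\tilde u_i^2$ gives $\sum\E\tilde u_i^2\ge n-o(n)$, as needed.
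\end{proof}

\subsection{Trading Information for Samples}
The next proof draws an exponentially long list of candidates, a device familiar from channel simulation \cite{HJMR}, and then selects one on held-out samples.

\begin{lemma}\label{lem:select}
For all $\eta,\eps\in(0,1)$ there is $c>0$ with the following property. Let $\tom$ be near-surrogate, and let $O$ consist of its first $n'\le(1-\eta)n$ samples. Let $\hbx$ be a random point of the sphere, jointly distributed with $(\bx,O)$, such that $I(\bx;\hbx\mid O)\le cn$. Then
\[
\Opt(\tom)\ge\E\,\ov^2(\hbx,\bx)-\eps-o(1).
\]
\end{lemma}

\begin{proof}
Let $\bth$ lie on the sphere and put $t=\<\bth,\bx\>/d$. For a surrogate sample, $\<\ba,\bth\>$ given $y$ has law $\normal(tm,1+t^2(v-1))$. Define the score of $\bth$ on this sample to be
\[
{\rm sign}\big(m(y)\<\ba,\bth\>\big)\ \text{ if }\E m^2>0,\qquad1\{v(y)<1\}\cos\<\ba,\bth\>\ \text{ if }m\equiv0 .
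\]
In the second case $\P(v<1)>0$, by \textbf{(C)} and $\E v=1$. In both cases the absolute value of the mean score is a continuous, strictly increasing function of $t^2$. Choose $b>0$ so that raising $t^2$ by $\eps/2$ raises this function by more than $2b$. Put $a=\eta b^2/6$ and $c=a\eps/2$.

Let $\mu_O$ be the law of $\hbx$ given $O$. Our estimator draws $\lceil e^{2an}\rceil$ independent candidates from $\mu_O$. It returns the one whose average score on the remaining samples is largest in absolute value.

Under $Q^n$, Hoeffding's inequality and a union bound show that all average scores are within $b$ of their means, except with probability $O(e^{-an})$. Generating the list by the same kernel in both models does not change their relative entropy. By \eqref{eq:ent}, the same event holds w.h.p.\ for $\tom$. On this event, the output has squared overlap within $\eps/2$ of the best candidate.

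Let $p=\mu_O\{\bth:\ov(\bth,\bx)\ge\ov(\hbx,\bx)\}$. If $\hbx$ were independent of $\bx$ given $O$, we would have $\P(p\le e^{-an})\le e^{-an}$. By \eqref{eq:ent}, the actual probability is at most $c/a+o(1)=\eps/2+o(1)$. When $p>e^{-an}$, some candidate is at least as good as $\hbx$, except with probability $\exp(-e^{an})$.
\end{proof}

Let $r_d(\delta)$ be the value of $\Opt$ for $\lfloor\delta d\rfloor$ surrogate samples.

\begin{proposition}\label{prop:sand}
If $0<\delta_-<\delta<\delta_+$, then
\[
\Opt_\delta(\by,\bh,\bD)\le r_d(\delta_+)+o(1),\qquad\Opt_\delta(\bh_*,\bD_*)\ge r_d(\delta_-)-o(1).
\]
\end{proposition}

\begin{proof}
An estimator $\hbx(\by,\bh,\bD)$ is a function of the sample $\tom$ of Lemma \ref{lem:red}. Lemma \ref{lem:couple} gives a surrogate sample $\omega$ with $I(\bx;\hbx\mid\omega)=o(n)$. Extend $\omega$ to $\lfloor\delta_+d\rfloor$ surrogate samples and apply Lemma \ref{lem:select}, with $\eps$ arbitrarily small. This proves the first bound.

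By sufficiency, the $Q^n$-law of the sample given $(\bx,\bh_*,\bD_*)$ is a kernel that does not involve $\bx$. Apply this kernel to the statistics $(\bh_*,\bD_*)$ of the true GLM, and call the result $\tom$. The relative entropy of $(\bx,\tom)$ from $Q^n$ equals that of $(\bx,\bh_*,\bD_*)$ between the two models. This is $o(n)$ by Lemma \ref{lem:red} and data processing, so $\tom$ is near-surrogate.

Let $O$ consist of its first $\lfloor\delta_-d\rfloor$ samples, which are again near-surrogate. Couple $O$ with a surrogate sample $\omega$ so that $I(\bx;\omega\mid O)=o(n)$. Apply Lemma \ref{lem:select} to an asymptotically optimal estimator $\hbx(\omega)$. This gives $\Opt_\delta(\bh_*,\bD_*)\ge\Opt(\tom)\ge r_d(\delta_-)-o(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:opt}}]
Use Proposition \ref{prop:sand} to compare both sides with $r_d((\delta+\delta')/2)$.
\end{proof}

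\section{Proof of Theorem \ref{th:iid}}\label{sec:p3}

The surrogate model is in general not a GLM with Gaussian design, because $\<\ba_i,\bx\>$ is not marginally Gaussian. Its mutual information can still be deduced from the formula of Barbier et al.\ \cite{BKMMZ}. We do this in Appendix \ref{app:mi}.

\begin{lemma}\label{lem:mi}
For the prior of Theorem \ref{th:iid} and any channel with $I(G;Y)<\infty$, the surrogate model satisfies $d^{-1}I(\bx;\omega)\to\min_q\Phi_\delta(q)$.
\end{lemma}

\paragraph{Regular values.} Write $\Phi_\delta=\Phi_0+\delta\Psi$. The function $\Phi_0$ is lower semicontinuous. The function $\Psi$ is continuous and strictly concave, with $\Psi'(0)=-\E m^2/2\le0$, so it is strictly decreasing. If $q$ and $q'$ are minimizers at $\delta<\delta'$, adding the two optimality inequalities gives $\Psi(q')\le\Psi(q)$, that is, $q'\ge q$. Hence only countably many $\delta$ have more than one minimizer. By compactness, the minimizers tend to $q_X(\delta)$ as the ratio tends to a regular $\delta$.

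By Proposition \ref{prop:sand}, it now suffices to prove, for regular $\delta$ and any $\delta'>\delta$, that
\begin{equation}\label{eq:goal}
\limsup r_d(\delta)\le q_X(\delta)\le\liminf r_d(\delta').
\end{equation}

\paragraph{Side information.} Let $\omega$ be a surrogate sample at ratio $\delta$. Let $\omega'$ consist of $d$ further samples from the channel $Y=\sqrt\sigma G+W$. This channel is its own surrogate, with $v=1/(1+\sigma)$.

Apply Lemma \ref{lem:mi} to the mixture of the two channels, with the type included in the label. Each sample carries bounded information (see \eqref{eq:onesample}), so the $o(d)$ fluctuations in the number of samples of each type do not matter. As the minimizer of $\Phi_\delta$ is unique, we obtain, as $\sigma\to0$,
\begin{equation}\label{eq:side}
\begin{split}
\lim_d\frac1dI(\bx;\omega'\mid\omega)&=\min_q\Big\{\Phi_\delta(q)+\frac12\log(1+\sigma(1-q))\Big\}-\min_q\Phi_\delta(q)\\
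&=\frac\sigma2(1-q_X(\delta))+o(\sigma).
\end{split}
\end{equation}

Put $e(O)=d^{-1}\E\|\bx-\E\{\bx\mid O\}\|^2$, where $O$ is independent of $\omega'$ given $\bx$. Consider the information about $\bx$ in one side sample, given $O$, as a function of $\sigma$. Its first derivative is half the mean posterior variance of $G$, and its second derivative is minus half the mean squared posterior variance \cite{GWSV}. So its slope at zero is $e(O)/2$, and its second derivative lies in $[-3/2,0]$ because $\E G^4=3$. By the chain rule,
\begin{equation}\label{eq:immse}
\frac\sigma2e(O,\omega')-\frac34\sigma^2\le\frac1dI(\bx;\omega'\mid O)\le\frac\sigma2e(O).
\end{equation}

\paragraph{Upper bound.} Let $\hbx(\omega)$ lie on the sphere, let $t=\<\hbx,\bx\>/d$, and let $\bar t$ be $t$ rounded to a multiple of $1/d$. The estimate $\bar t\hbx$ shows that $e(\omega,\bar t)\le1-\E t^2+d^{-2}$. The entropy of $\bar t$ is $O(\log d)$. So by \eqref{eq:immse},
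\[
\frac1dI(\bx;\omega'\mid\omega)\le\frac1dI(\bx;\omega'\mid\omega,\bar t)+o(1)\le\frac\sigma2(1-\E t^2)+o(1).
\]
Compare with \eqref{eq:side} and let $\sigma\to0$. This gives the first inequality in \eqref{eq:goal}.

\paragraph{Lower bound.} Fix $\eps>0$. By \eqref{eq:side} and \eqref{eq:immse}, $\limsup e(\omega,\omega')\le1-q_X(\delta)+\eps$ for all small $\sigma$. Let $\hbx$ be $\E\{\bx\mid\omega,\omega'\}$ rescaled to the sphere. Then $\E\,\ov^2(\hbx,\bx)\ge1-e(\omega,\omega')$ and $I(\bx;\hbx\mid\omega)\le\sigma d/2$. For small $\sigma$, Lemma \ref{lem:select} applies to an extension of $\omega$ to ratio $\delta'$. It gives $\liminf r_d(\delta')\ge q_X(\delta)-2\eps$. This proves \eqref{eq:goal} and the theorem. \qed

\appendix

\section{Proof of Corollary \ref{cor:strict}}\label{app:strict}

Let $f_*(X_*)=\E\{X\mid X_*\}$. The function $f_*$ is strictly increasing, since its derivative is a positive multiple of the posterior variance. By the Markov property,
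\[
\E\{X\mid X_L,X_s\}=\E\{f_*(X_*)\mid X_L,X_s\}.
\]
So Jensen's inequality gives $\E f_*(X_*)^2\ge\rho_c^2$.

Suppose that equality holds. Then $X_*$ is a function of $(X_L,X_s)$. Conditioning on $X$ shows that $W_*$ is a linear combination of $W_L$ and $W_s$. In the notation of Section \ref{sec:p1}, this means that
\[
d^{-1}\|\bth_*(U_*)-a\,\bth_L(U_L)-b\,\bth_s(U_s)\|^2\to0
\]
for some $a,b$. Expand \eqref{eq:two} as a geometric series, and recall that $Z=0$ for the linear estimator. The limit equals
\[
\delta\|U_*-aU_L-bU_s\|_{L^2}^2+\sum_{j\ge1}\delta^{j+1}\big\|U_*\otimes Z_*^{\otimes j}-b\,U_s\otimes Z_s^{\otimes j}\big\|_{L^2}^2 .
\]
Here $U_*\ne0$ because $\E\{U_*\mid Y\}=(1-q_*)m$, and $Z_*\ne0$ because $\E v<1$. Vanishing of the term $j=1$ gives $Z_*=cZ_s$ and $cU_*=bU_s$ for some $c\ne0$. The term $j=2$ then gives $c=1$. But $Z_*=Z_s$ is impossible, by \textbf{(A2)} and \eqref{eq:pos}.

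For the last statement, approximate $f_*$ by a Lipschitz function in $L^2$ of the law of $X_*$, and apply \eqref{eq:joint}. \qed

\section{Proof of Lemma \ref{lem:mi}}\label{app:mi}

Let $V,W$ be independent standard Gaussians and let $G_q=\sqrt qV+\sqrt{1-q}W$. We use the following case of \cite[Theorem 1]{BKMMZ}, written in terms of mutual information. Let $\bxi$ be as in Theorem \ref{th:iid}. Let the channel have finitely many outputs, with $p(y\mid g)$ continuous in $g$. Then the GLM with signal $\bxi$ and ratio $\delta$ satisfies
\begin{equation}\label{eq:bk}
\frac1dI(\bxi;\by\mid\bA)\to\inf_{q\in[0,1]}\big\{\Phi_0(q)+\delta\big(I(G_q;Y)-I(V;Y)\big)\big\},\qquad Y\sim p(\cdot\mid G_q).
\end{equation}
The same limit holds for the normalized signal $\bx$. Indeed, $\<\ba_i,\bxi-\bx\>\to0$ in probability, so the two label vectors can be coupled to differ in $o(n)$ places on average. By Fano's inequality, the two informations differ by $o(n)$.

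Consider a general \emph{planted model}. It is specified by a label law $P_Y$ and a function $L\ge0$ with $\E L(y,W)=1$, and its samples have $\nu$-density $L(y,\<\ba,\bx\>)$. With $Y\sim P_Y$ independent of $(V,W)$, put
\[
\kappa_q(L)=\E\,\phi\big(\E\{L(Y,G_q)\mid Y,V\}\big).
\]
We show, for $L$ as in \eqref{eq:L}, that
\begin{equation}\label{eq:planted}
\frac1dI(\bx;\omega)\to\inf_q\big\{\Phi_0(q)+\delta(\kappa_1(L)-\kappa_q(L))\big\}.
\end{equation}
This proves the lemma, because for that $L$,
\[
\kappa_q(L)=\E\,\KL\big(\normal(\sqrt q\,m,1-q+qv)\,\|\,\normal(0,1)\big)=-\tfrac12\E\log(1-q+qv).
\]
A GLM with finitely many outputs is a planted model with $L(y,g)=p(y\mid g)/P_Y(y)$. For it, \eqref{eq:planted} is exactly \eqref{eq:bk}.

\emph{Step 1: continuity in $L$.} Let $O$ be independent of the sample $\omega_1$ given $\bx$, and let $(y,\ba)\sim\nu$ be independent of $(\bx,O)$. Then
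\begin{equation}\label{eq:onesample}
I(\bx;\omega_1\mid O)=\kappa_1(L)-\E\,\phi\big(\E\{L(y,\<\ba,\bx\>)\mid O,y,\ba\}\big)\in[0,\kappa_1(L)].
\end{equation}
Note that $(y,\<\ba,\bx\>)$ has the law of $(Y,W)$ for every $d$.

Suppose that $L_j\to L$ pointwise and $\kappa_1(L_j)\to\kappa_1(L)<\infty$. By Scheff\'e's lemma, $L_j\to L$ and $\phi(L_j)\to\phi(L)$ in $L^1$. We claim that
\[
\E\phi(\E\{L_j\mid\mathcal F\})-\E\phi(\E\{L\mid\mathcal F\})\to0
\]
uniformly over $\sigma$-fields $\mathcal F$. Indeed, the two conditional expectations are tight and uniformly close in $L^1$. The bounds $-1/e\le\phi(\E\{L_j\mid\mathcal F\})\le\E\{\phi(L_j)\mid\mathcal F\}$ give uniform integrability, and the claim follows.

Now replace the samples one at a time and use \eqref{eq:onesample}. The left side of \eqref{eq:planted} for $L_j$ tends to that for $L$, uniformly in $d$. Likewise, $\kappa_q(L_j)\to\kappa_q(L)$ uniformly in $q$. So \eqref{eq:planted} passes from the $L_j$ to $L$.

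We use this twice. First, approximate $(m,v)$ by simple functions with $|m_j|\le|m|$ and with $v_j$ between $1$ and $v$. Then $\kappa_1(L_j)=\frac12\E\{m_j^2+v_j-1-\log v_j\}$ converges, by dominated convergence. Second, truncate $L$ from above and renormalize it. It thus suffices to treat finitely many labels $1,\dots,J$, with $L$ bounded and continuous.

\emph{Step 2: rejection sampling.} We embed the planted model in a GLM; a related connection between the two kinds of model appears in \cite{DPLB}. For a large integer $M$, define a channel on $\{0,1,\dots,J\}$ by
\[
p(y\mid g)=P_Y(y)L(y,g)/M\qquad(y\ge1),
\]
with the remaining probability on the output $0$. Take $Mn$ samples. As a planted model, this GLM has a function $L^M$ with $L^M(y,\cdot)=L(y,\cdot)$ for $y\ge1$, and $L^M(0,\cdot)=1+O(1/M)$ uniformly.

The samples with nonzero label follow the original planted model, and their number is binomial with mean $n$. By \eqref{eq:onesample}, each of them carries bounded information. Each sample with label $0$ carries information $O(M^{-2})$, since relative entropy is at most the $\chi^2$ divergence. So the informations in the two models differ by $O(\sqrt n+n/M)$. In the same way,
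\[
M\kappa_q(L^M)=\kappa_q(L)+O(1/M)
\]
uniformly in $q$. Apply \eqref{eq:bk} at ratio $M\delta$ and let $M\to\infty$. This gives \eqref{eq:planted}. \qed

\end{document}
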